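# On the Rarity of Large Set Covering Gaps in the Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bramel and Simchi-Levi showed that the linear relaxation of the set covering formulation of the Vehicle Routing Problem with Time Windows is asymptotically exact on random instances. We ask how rare the exceptions are. Let $n$ customers in a bounded planar region be drawn independently from a density that is bounded above, and bounded below by a multiple of the slack in the time window. We prove that for every fixed $\lambda>1$, the integer optimum is at least $\lambda$ times the fractional optimum with probability $(\log n)^{-(2+o(1))n}$, and we determine this probability up to a factor $e^{O(n)}$. The constant 2 depends on neither $\lambda$ nor the density. An absolute gap of $\epsilon n$, for small fixed $\epsilon$, is rarer still: it has probability $n^{-\Theta(\epsilon n)}$. Behind these results is a Poisson-type tail bound that holds for all subsets of the customers at once and requires randomness only in the service times.

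---

In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot, serve customers within prescribed periods and return, and the total distance is to be minimized. The standard exact method rests on the set covering formulation of Balinski and Quandt (1964), whose linear relaxation is solved by column generation; see Desrochers, Desrosiers and Solomon (1992). The resulting bound can be off by an arbitrarily large factor, yet in computations it is usually very good.

Bramel and Simchi-Levi (1997) offered an explanation. For independent, identically distributed customers whose parameters have a Lipschitz density, they show that the gap between the integer and fractional optima is almost surely $o(n)$, and they report an expected gap of $O(n^{8/9})$. For the limit of the optimal cost itself, see Bramel and Simchi-Levi (1996) and Federgruen and van Ryzin (1997).

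These results describe the typical instance. *How rare are the instances on which the bound is poor?* The question matters whenever customers are selected or depend on one another, since a statement about typical instances survives such bias only to the extent that its exceptions are rare.

The martingale method of Rhee and Talagrand (1987) bounds the probability of an exception by $e^{-cn}$. Studying the two optimal values separately can give no more, because each does move away from its mean by order $n$ with probability $e^{-O(n)}$. We show that they move together. *Under the density assumptions of Section 1, a fixed relative gap has probability $\exp(-(2+o(1))\,n\log\log n)$, whether that gap is one percent or a factor of a thousand.*

We know of no earlier large deviation result for this gap. Dyer and Frieze (1989) and Borst, Dadush, Huiberts and Tiwari (2023) give probabilistic bounds on the gap of random integer programs with few constraints, whereas here there is one constraint per customer. Karger and Onak (2007) show that random perturbation makes multidimensional packing easy to approximate. Frieze and Pegden (2017) use small planted configurations to separate the random traveling salesman problem from its relaxations. Other borrowed ideas are credited where they are used.

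Section 1 states the results, and Section 2 explains where the scale $n\log\log n$ comes from. Sections 3–5 contain the proofs. Section 6 treats selected, perturbed and dependent customers.

## 1 The Model and the Main Results

The depot is at the origin. A customer is a vector $x=(Y,w,e,s,l)$ consisting of a location $Y\in\mathbb R^2$ with $\|Y\|\le d_{\max}$, a load, an earliest starting time, a service time and a latest finishing time. The last four lie in
$$\mathcal C=\{(w,e,s,l)\in[0,1]^4: e+s\le l\}.$$
A sequence $x_1,\dots,x_k$ of distinct customers is a *feasible route* if $\sum_j w_j\le1$ and there are starting times $t_j$ with
$$e_j\le t_j,\qquad t_j+s_j\le l_j,\qquad t_j+s_j+\|Y_j-Y_{j+1}\|\le t_{j+1}.$$
The trips from and to the depot count toward the length $c_r$ of route $r$, but are not restricted in time. Deleting customers from a feasible route leaves a feasible route that is no longer.

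Let $N=\{1,\dots,n\}$ index the customers. The set covering problem for $S\subseteq N$ is
$$\min\Big\{\sum_r c_ry_r\ \Big|\ \sum_{r\ni i}y_r\ge1\ \ \forall i\in S,\quad y_r\in\{0,1\}\ \ \forall r\Big\},$$
where $r$ ranges over the feasible routes within $S$. Let $Z^*(S)$ be its value and $Z^{\rm LP}(S)$ the value of its linear relaxation. We omit the argument when $S=N$. Define
$$G=Z^*-Z^{\rm LP},\qquad H=\max_{S\subseteq N}\big(Z^*(S)-Z^{\rm LP}(S)\big).$$
Thus $0\le G\le H\le 2d_{\max}n$. Throughout, $B=2d_{\max}+2$ and logarithms are natural. The letters $c$ and $C$ denote positive constants, independent of $n$, that may change from line to line.

In the *regular model* the customers are independent with a common density $f$. There is a nonempty bounded open set $A\subset\mathbb R^2$ such that $f$ vanishes outside $A\times\mathcal C$ and
$$f_0\,(l-e-s)\le f(Y,w,e,s,l)\le f_1\qquad\text{on }A\times \mathcal C$$
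for some positive constants $f_0,f_1$. Here we take $d_{\max}=\sup_{y\in A}\|y\|$. Examples are the uniform density and the density proportional to $l-e-s$; the latter satisfies the hypotheses of Bramel and Simchi-Levi (1997). Let
$$\psi(\kappa)=\int_A\frac{dy}{(1+\kappa\|y\|)^2}.$$
For large $\kappa$ this lies between $c/\kappa^2$ and $C\log\kappa/\kappa^2$. The first order is attained when the depot is outside the closure of $A$, and the second when it is in $A$.

**Theorem 1.1** *In the regular model, for every $\lambda>1$ there are $c,C>0$ such that for all large $n$,*
$$\big(c\,\psi(\log n)\big)^n\le \Pr\big(Z^*\ge\lambda Z^{\rm LP}\big)\le\big(C\,\psi(\log n)\big)^n.$$
*In particular,*
$$\lim_{n\to\infty}\frac{\log \Pr(Z^*\ge\lambda Z^{\rm LP})}{n\log\log n}=-2 .$$

The upper bound comes from an inequality for the absolute gap that needs much less randomness. Call the customers *$K$-diffuse* if they are independent and the law of each $x_i$ is at most $K$ times a product measure $\nu_i\otimes ds$. Here $\nu_i$ is an arbitrary probability distribution of $(Y,w,e,l)$, and $ds$ is Lebesgue measure on $[0,1]$. Necessarily $K\ge1$. Both the regular model and the model of Bramel and Simchi-Levi (1997) are $K$-diffuse for a constant $K$.

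**Theorem 1.2** *There are $c,C_1>0$, depending only on $d_{\max}$, with the following property. Let $n\ge2$ customers be $K$-diffuse, and put $h_0=C_1(Kn)^{3/4}(\log n)^{5/4}$. Then*
$$\Pr(H\ge h)\le (h_0/h)^{ch}\qquad\text{for all }h\ge h_0 .$$

For fixed $K$, it follows that with high probability all $2^n$ subsets of the customers have gap $O(n^{3/4}\log^{5/4}n)$. This includes every subproblem that a search can reach by fixing routes. The last theorem shows that the exponent $3/4$ and the form of the tail are correct.

**Theorem 1.3** *The following hold in the regular model.*

*(a) For every fixed $0<\epsilon<d_{\max}/12$,*
$$n^{-(4+o(1))\epsilon n/d_{\max}}\le \Pr(G\ge\epsilon n)\le \Pr(H\ge\epsilon n)\le n^{-(1/6-o(1))\epsilon n/d_{\max}} .$$

*(b) There are $c,C>0$ such that, with $h_1=n^{3/4}e^{-C\sqrt{\log n}}$, we have $\Pr(H\ge h_1)\to1$ and, for large $n$,*
$$\Pr(H\ge h)\ge (h_1/h)^{Ch}\qquad\text{for all } n^{3/4}\le h\le cn .$$

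We do not determine the constant in (a), and (b) concerns $H$ rather than $G$.

All three theorems also hold for the weaker relaxation used in practice, in which a route may visit a customer repeatedly, spending its load and service time at each visit. Weakening the relaxation preserves our lower bounds on the gap, and the dual solutions used for the upper bounds remain feasible for such routes.

## 2 Motivation

We begin with an informal calculation. Bramel and Simchi-Levi (1997) observe that with finitely many customer types the gap is bounded, whatever the frequencies of the types. This suggests that no coarse change in the distribution of the customers produces a large gap. Some customers must instead be placed with a precision that is a power of $1/n$. A gap of $h$ should require about $h$ such customers, and so have probability about $n^{-ch}$.

For a large *relative* gap, it therefore pays to make the whole instance cheap. A total cost of $n/\kappa$ is achieved when most loads and service times are of order $1/\kappa$, which has probability about $\kappa^{-2n}$. A comparable gap then has probability about $n^{-cn/\kappa}$. The product is largest when $\kappa$ is of order $\log n$, where it equals $(\log n)^{-2n}e^{O(n)}$.

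To make this precise we need a small configuration with a large ratio that tolerates perturbation. We adapt the nested intervals that Chuzhoy, Guha, Khanna and Naor (2004) use for machine minimization.

Fix an integer $k\ge1$, a number $\delta\in(0,1]$ and a point $Y_0$. Put $b=6k$ and $\eta=\delta b^{-k}/10$. The *children* of an interval are its $b$ equal parts. Consider $[0,\delta/2]$ and its descendants down to generation $k-1$. Each such interval $I=[a,a']$ satisfies $|I|/b\ge5\eta$. A customer has *type $I$* if
$$\|Y-Y_0\|\le\eta,\quad w\le b^{-k},\quad e\in[a,a+\eta],\quad l\in[a'-\eta,a'],\quad s-2|I|/b\in[0,\eta].$$
These conditions imply $l-e-s\ge\eta$. A *tower* at $Y_0$ consists of one customer of each type, so it has at most $b^k$ customers.

**Lemma 2.1** *At least $k$ routes are needed to cover a tower, but it has a fractional cover of total weight 2.*

**Proof.** The service of the customer of type $I$ occupies a subinterval of $I$ of length at least $2|I|/b$, and so contains a child of $I$. Starting from $[0,\delta/2]$ and passing repeatedly to such a child, we find in any solution $k$ nested service intervals. They belong to different vehicles.

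For the fractional cover we construct a random route, starting with $I=[0,\delta/2]$. Divide the children of $I$ into $2k$ blocks of three consecutive children. Choose a block uniformly, and serve the customer of type $I$ in the middle of it. Then repeat the procedure for each child outside that block, down to generation $k-1$.

The chosen blocks have disjoint interiors, and each service leaves a margin of at least $2\eta$ at both ends of its block. Hence the route is feasible. A customer is missed only if one of its at most $k-1$ ancestors chose the block containing it, which has probability less than $1/2$. Give each route twice its probability as its weight. ∎

## 3 Proof of Theorem 1.2

We first show, for every instance, that the gap is controlled by the sensitivity of certain prices to a small change in the service times. We then show that there are too few price functions for any of them to be sensitive at many random customers. In this section all constants depend only on $d_{\max}$.

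### Discretization of Space and Time

Let $0<\delta\le1$. A *state* is a pair $v=(p,\tau)$, where $p\in\delta\mathbb Z^2$ has $\|p\|\le d_{\max}+1$ and $\tau$ is a multiple of $\delta$ in $[-1,1]$. We write $p_v$ for its location. The number of states is $M\le C\delta^{-3}$. Loads are not discretized.

A *move* for a customer $x$ is a triple $(v,v',W)$, with $v=(p,\tau)$, $v'=(p',\tau')$, $\tau<\tau'$ and $0\le W\le1-w$, such that for some $t$,
$$t\ge e,\qquad t\ge\tau+\|p-Y\|,\qquad t+s\le l,\qquad t+s+\|Y-p'\|\le\tau' .$$
The move *departs* from $v$ at level $W$ and *arrives* at $v'$ at level $W+w$. Its cost is
$$\|p-Y\|+\|Y-p'\|+\|p'\|-\|p\|\ \ge 0 .$$
Every customer also has a *solo move*, of cost $2\|Y\|$, with no departure or arrival. These definitions make sense for every $s\ge0$.

A *plan* for $S$ assigns to each customer in $S$ a probability distribution of finite support on its moves. It is *integral* if each distribution is a point mass. The *shortage* $z_v$ is the least nonnegative number such that, for every $a\in[0,1]$,
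$$\text{mass departing from $v$ at levels}\le a\quad\le\quad z_v+\text{mass arriving at $v$ at levels}\le a .$$
The *value* of a plan is the total cost of its moves, weighted by their masses, plus $\sum_v2\|p_v\|z_v$.

**Lemma 3.1** *Every integral plan for $S$ has value at least $Z^*(S)$.*

**Proof.** At each state $v$, add $z_v$ new vehicles, regarded as arrivals at level 0. For every $j$, match the $j$th lowest departure from $v$ to the $j$th lowest arrival. By the definition of $z_v$, that arrival exists and its level is no higher.

Time strictly increases along moves, so the matchings link the non-solo moves into chains, each beginning with a new vehicle. Along a chain the accumulated load never exceeds the current level, which is at most 1. By the triangle inequality, the times $t$ of the moves are feasible starting times. Thus each chain gives a feasible route.

If a chain passes through $p_0,\dots,p_k$, its move costs plus $2\|p_0\|$ equal the length of the walk $0,p_0,Y_1,p_1,\dots,Y_k,p_k,0$. This is at least the length of the route. The remaining customers are served alone. ∎

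The next lemma uses repeated grouping and passage to a vertex, in the manner of Karmarkar and Karp (1982) and, more closely, Bansal and Kulkarni (2015).

**Lemma 3.2** *Every plan can be replaced by an integral plan at an increase in value of at most $CM\log n$.*

**Proof.** Call a customer *split* if it uses more than one move. Let $m$ be the number of split customers, and suppose $m>8M$.

At each state, list the departures and arrivals of the moves used by split customers, in order of level. Cut the list into consecutive groups, closing a group as soon as its mass reaches 8. Every group has mass less than 9. The lists have total mass at most $2m$, so there are at most $m/4+M$ groups.

Now treat the masses of the moves used by split customers as nonnegative variables. Require total mass 1 for each customer, and require every group to keep both its departing mass and its arriving mass. Choose a vertex of this polytope that minimizes the cost of the moves. It has at most $m+2(m/4+M)$ positive coordinates. Hence at most $m/2+2M<3m/4$ customers remain split.

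The entries of a list with level at most $a$ consist of whole groups and part of one further group. The whole groups keep their contribution to departures minus arrivals. The contribution of the remaining part lies, before and after the change, between minus the arriving mass and plus the departing mass of its group. Each shortage therefore grows by at most 9, and the value by at most $9BM$.

After $O(\log n)$ such rounds, at most $8M$ customers are split. Give them their solo moves. Each adds at most $B$ to the cost of the moves and at most 1 to the sum of the shortages. ∎

### Prices

A *potential* is a family $u=(u_v)$ of nonincreasing functions $u_v:[0,1]\to[0,2\|p_v\|]$. The *reduced cost* of a move $(v,v',W)$ is its cost plus $u_v(W)-u_{v'}(W+w)$. The reduced cost of a solo move is its cost.

Define the *price* $\pi_u(x)$ as the positive part of the infimum of the reduced costs of the moves for $x$. Put $\pi_u(x)=0$ when $s<0$. Prices lie in $[0,2d_{\max}]$ and are nondecreasing in $s$. Let $x^-$ denote $x$ with $s$ replaced by $s-3\delta$, and let
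$$\Delta_u(x)=\pi_u(x)-\pi_u(x^-)\ \ge0 .$$

**Lemma 3.3** *For every $S$ there is a potential $u$ with $Z^*(S)\le\sum_{i\in S}\pi_u(x_i)+CM\log n$.*

**Proof.** We use the minimax theorem of Fan (1953): if $X$ is convex, $U$ is compact and convex, and $F:X\times U\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_X\max_UF=\max_U\inf_XF$.

Let $X$ be the set of plans. Let $U$ be the set of potentials, which is compact under pointwise convergence. Let $F$ be the total reduced cost of the plan, which is continuous in $u$ because supports are finite.

Given a plan, take $u_v=0$ if $z_v=0$. Otherwise take $u_v=2\|p_v\|\mathbf 1_{[0,a]}$, where $a$ is a level at which the shortage is attained. Then $F$ equals the value of the plan. So the infimum of the values of plans is at most
$$\inf_X\max_UF=\max_U\inf_XF .$$
For each $u$ we have $\inf_XF\le\sum_{i\in S}\pi_u(x_i)$. Now apply Lemmas 3.1 and 3.2. ∎

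**Lemma 3.4** *For every $S$ and every potential $u$, $\ Z^{\rm LP}(S)\ge\sum_{i\in S}\pi_u(x_i^-)-4\delta|S|$.*

**Proof.** It suffices to show that the numbers $\max\{\pi_u(x_i^-)-4\delta,0\}$ are dual feasible. Take a feasible route $r$ and delete the customers whose number is zero. If any remain, call them $x_1,\dots,x_k$, with starting times $t_j$. Each has $s_j\ge3\delta$.

Let $v_j=(p_j,\tau_j)$ be a state with
$$\|p_j-Y_j\|\le\delta,\qquad t_j+s_j-2\delta\le\tau_j\le t_j+s_j-\delta,$$
and let $v_0=(p_0,\tau_0)=(p_1,-\delta)$. Then, for $j=1,\dots,k$,
$$\tau_{j-1}+\|p_{j-1}-Y_j\|\le t_j<\tau_j,\qquad t_j+(s_j-3\delta)+\|Y_j-p_j\|\le\tau_j .$$
Hence $(v_{j-1},v_j,w_1+\dots+w_{j-1})$ is a move for $x_j^-$.

When the reduced costs of these moves are added, the potentials telescope to at most $u_{v_0}(0)\le2\|p_0\|$. So $\sum_j\pi_u(x_j^-)$ is at most the length of the walk $0,p_0,Y_1,p_1,\dots,Y_k,p_k,0$. Each of its $k+1$ grid points adds a detour of at most $2\delta$, so this length is at most $c_r+4\delta k$. ∎

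Since $\Delta_u\ge0$, Lemmas 3.3 and 3.4 give, for every instance,
$$H\le C\big(n\delta+\delta^{-3}\log n\big)+\sup_u\sum_{i\in N}\Delta_u(x_i). \tag{1}$$

### Counting the Price Functions

The potential in (1) depends on the instance, so we need an estimate that is uniform in $u$. We obtain it by counting sign patterns, as in Vapnik–Chervonenkis theory.

**Lemma 3.5** *Let the customers be $K$-diffuse. Let $\delta\in[1/n,1]$, $\theta\in[1/n,B]$, and let $m$ be a positive integer. Outside an event of probability at most*
$$n^{CM/\theta}\Big(\frac{CKn\delta}{m\theta}\Big)^m,$$
*every potential $u$ has $\Delta_u(x_i)\ge\theta$ for fewer than $m$ customers.*

**Proof.** We may assume $m\le n$. Round the values of $u$ down to multiples of $\theta/3$, obtaining a potential $\tilde u$. Reduced costs, and hence prices, change by at most $\theta/3$. Thus $\Delta_u(x)\ge\theta$ implies $\Delta_{\tilde u}(x)\ge\theta/3$.

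Each $\tilde u_v$ is $\theta/3$ times a sum of $\lfloor3B/\theta\rfloor$ indicators of intervals $[0,a_{vj})$ or $[0,a_{vj}]$. So $\tilde u$ is described by $q\le3BM/\theta$ real endpoints and one of $2^q$ choices of brackets. In particular, the events below are semialgebraic, hence measurable.

Fix a set $T$ of $m$ customers, and fix $(Y_i,w_i,e_i,l_i)$ for $i\in T$. The $m$ functions $s\mapsto\pi_{\tilde u}(Y_i,w_i,e_i,s,l_i)$ depend on $\tilde u$ only through the numbers
$$\min_{0\le W\le1-w_i}\big(\tilde u_v(W)-\tilde u_{v'}(W+w_i)\big),\qquad i\in T,\ \ v,v'\text{ states}.$$
Given the brackets, the numbers belonging to customer $i$ are determined by the order, with ties, of the $2q+2$ quantities $0$, $1-w_i$, $a_{vj}$ and $a_{vj}-w_i$. All of them are therefore determined by the signs of $k\le m(2q+2)^2$ affine functions on $\mathbb R^q$.

An arrangement of $k$ hyperplanes in $\mathbb R^q$ has at most $\sum_{j\le q}2^j\binom kj\le(2k+1)^q$ faces. Since $q\le Cn^4$, at most $n^{CM/\theta}$ different $m$-tuples of price functions occur.

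A nondecreasing function $\pi:\mathbb R\to[0,B]$ satisfies $\int(\pi(s)-\pi(s-3\delta))\,ds\le3B\delta$. The integrand is thus at least $\theta/3$ only on a set of measure at most $9B\delta/\theta$. Consequently, the vectors $(s_i)_{i\in T}$ for which some $\tilde u$ has $\Delta_{\tilde u}(x_i)\ge\theta/3$ throughout $T$ form a set of measure at most
$$n^{CM/\theta}(9B\delta/\theta)^m .$$
Integrate against the $\nu_i$, multiply by $K^m$, and sum over the $\binom nm\le(3n/m)^m$ choices of $T$. ∎

We can now prove Theorem 1.2. We may assume $h_0\le h\le2d_{\max}n$. If $C_1$ is large, this forces $n$ to be large. Take
$$\delta=(\log^2n/h)^{1/3}\in[1/n,1].$$
The first term of (1) is then at most $Ch/\log n\le h/4$.

Let $\theta_j=B2^{-j}$ for $j=1,\dots,J$, where $J\le C\log n$ is the last index with $\theta_J\ge1/n$. Put
$$m_j=\Big\lceil\frac{(2^{-j}+1/J)\,h}{8\theta_j}\Big\rceil .$$
Suppose the conclusion of Lemma 3.5 holds for every pair $(\theta_j,m_j)$. Then, for every $u$,
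$$\sum_i\Delta_u(x_i)\le n\theta_J+\sum_j2\theta_j(m_j-1)\le2+h/2,$$
and so $H<h$.

It remains to add the probabilities of failure. Since $m_j\theta_j\ge ch/\log n$ and $M\log n\le Ch/\log n$, we have $n^{CM/\theta_j}\le e^{Cm_j}$. Also $m_j\ge h/(8B)$. For large $C_1$, the $j$th probability is therefore at most
$$\Big(\frac{CKn\delta\log n}{h}\Big)^{m_j}=\Big(CC_1^{-4/3}(h_0/h)^{4/3}\Big)^{m_j}\le\Big(\frac{h_0}{2h}\Big)^{h/(8B)} .$$
Finally $J2^{-h/(8B)}\le1$, which proves the theorem with $c=1/(8B)$. ∎

## 4 Proof of Theorem 1.1

### The Upper Bound

Let $R_i=\|Y_i\|(w_i+s_i)$ and $R=\sum_iR_i$. On a feasible route the loads and the service times each add up to at most 1, and the length is at least $2\max\|Y_i\|$. So the $R_i$ are dual feasible, and $Z^{\rm LP}\ge R$. It therefore suffices to bound the probability that
$$G\ge(\lambda-1)R. \tag{2}$$

For $1\le\kappa\le\log n$, let $\chi(\kappa)=E[\exp(-\kappa R_1)]$. Integration over $w$ and $s$ gives
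$$\chi(\kappa)\le f_1\int_A\min\{1,1/(\kappa\|y\|)\}^2\,dy\le C\psi(\kappa).$$
The customers with $w,s\le1/(10\kappa)$, $e\le1/4$ and $l\ge3/4$ show that $\chi(\kappa)\ge c/\kappa^2$.

Let $\Pr_\kappa$ be the law of independent customers with density $f\exp(-\kappa\|Y\|(w+s))/\chi(\kappa)$. These customers are $K$-diffuse with $K\le C\log^2n$. On the event $R\le n/\kappa$, the likelihood ratio of $\Pr$ to $\Pr_\kappa$ is $\chi(\kappa)^ne^{\kappa R}\le(C\psi(\kappa))^n$. Hence, for any event $\mathcal E$,
$$\Pr(\mathcal E,\ R\le n/\kappa)\le(C\psi(\kappa))^n\,{\Pr}_\kappa(\mathcal E). \tag{3}$$

Put $\kappa_j=2^{-j}\log n$ for $j=0,\dots,J$, where $1\le\kappa_J<2$. We divide the event (2) according to the value of $R$.

(i) By (3), the event $R\le n/\kappa_0$ has probability at most $(C\psi(\log n))^n$.

(ii) Suppose $n/\kappa_{j-1}<R\le n/\kappa_j$, where $1\le j\le J$. Then (2) implies $G\ge h$ for $h=(\lambda-1)n/(2\kappa_j)$. Apply Theorem 1.2 under $\Pr_{\kappa_j}$. For large $n$ we have $h_0/h\le n^{-1/5}$, uniformly in $j$, and so
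$${\Pr}_{\kappa_j}(G\ge h)\le\exp(-c\,2^jn).$$
The definition of $\psi$ gives $\psi(\kappa_j)\le4^j\psi(\log n)$. By (3), this case has probability at most
$$\big(C\,4^j\exp(-c2^j)\,\psi(\log n)\big)^n\le(C\psi(\log n))^n .$$

(iii) If $R>n/\kappa_J$, then (2) implies $G\ge(\lambda-1)n/2$. By Theorem 1.2 this has probability at most $n^{-cn}$, which is less than $\psi(\log n)^n$ for large $n$.

Adding the $J+2$ estimates proves the upper bound.

### The Lower Bound

Fix a closed disc in $A$ at a distance $\rho>0$ from the depot, and an integer $k\ge\lambda(B+1)/\rho$. Let $g=\lceil n/\log n\rceil$, and let $\delta=c/\sqrt n$ with $c$ small. With $b$ and $\eta$ as in Section 2, the disc contains $g$ points at mutual distance at least $\delta$, together with their $\eta$-neighborhoods.

We ask the first customers to form a tower at each of these points. This involves at most $b^kg=O(n/\log n)$ customers. Each has its prescribed type with probability at least $c\eta^6\ge cn^{-3}$. The towers therefore appear with probability $e^{-O(n)}$.

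We ask every other customer to be *light*, meaning that
$$w,s\le\frac1{10(1+\|Y\|\log n)},\qquad e\le\tfrac14,\qquad l\ge\tfrac34 .$$
A customer is light with probability at least $c\psi(\log n)$. The whole event thus has probability at least $(c\psi(\log n))^n$. We show that it implies $Z^*\ge\lambda Z^{\rm LP}$.

To serve the light customers, cover $A$ by $O(\sqrt n)$ squares of diameter $\zeta=n^{-1/4}$. Give each light customer the size $w+s+\zeta$, which is at most $1/4$ for large $n$. In each square form batches, closing a batch as soon as its size reaches $1/4$. Every batch has size at most $1/2$, so one vehicle can serve it during $[1/4,3/4]$.

A batch of $m$ customers costs at most $2\min\|Y_i\|+2m\zeta$. For all but one batch in each square,
$$2\min\|Y_i\|\le8\sum_i\|Y_i\|(w_i+s_i+\zeta)\le m\Big(\frac{8}{5\log n}+8d_{\max}\zeta\Big).$$
The light customers therefore cost at most $8n/(5\log n)+O(n^{3/4})\le2g$.

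A route within a tower has length at most $B$, so Lemma 2.1 gives $Z^{\rm LP}\le2Bg+2g$. On the other hand, customers of different towers are more than $\delta/2$ apart, and all their windows lie in $[0,\delta/2]$. No route can therefore visit two towers. By Lemma 2.1 again,
$$Z^*\ge2\rho kg\ge\lambda(2B+2)g\ge\lambda Z^{\rm LP}.\qquad∎$$

## 5 Proof of Theorem 1.3

For the upper bound in (a), take $\delta=n^{-1/3}\log n$ and fix $0<\theta<\epsilon/2$. The first term of (1) is $o(n)$. So for large $n$, the event $H\ge\epsilon n$ implies that some potential has $\Delta_u(x_i)\ge\theta$ for at least
$$m=\big\lceil(\epsilon-2\theta)n/(2d_{\max})\big\rceil$$
customers. By Lemma 3.5 this has probability at most $e^{O(n)}\delta^m=n^{-m/3+o(n)}$. Now let $\theta\to0$.

Towers are too improbable to give the lower bounds. We need nearly $\delta^{-3}$ configurations, made of customers that are each prescribed to precision $\delta$ in only four coordinates.

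### A Denser Construction

Fix $Y_0\in A$ with $\rho=\|Y_0\|>0$. Fix $0<\xi<\rho/56$ so that the disc of radius $2\xi$ about $Y_0$ lies in $A$. For a large integer $L$, let $\delta=1/(700L)\le\xi$ and $\eta=\delta/20$. A *site* is a point of $Y_0+\delta\mathbb Z^2$ within $\xi$ of $Y_0$. There are at least $cL^2$ sites.

For each site and each integer *label* $j$ with $0\le j\delta\le0.01$, define three types of customer by the following table. The location is within $\eta$ of the site, and $\theta,\theta'$ range over $[0,\eta]$.

| kind | $w$ | $e$ | $l$ | condition on $s$ |
|---|---|---|---|---|
| first | $\frac13-j\delta-\theta$ | $[0.05,0.1]$ | $[0.35,0.4]$ | $e+s=0.3+j\delta+\theta'$ |
| middle | $\frac13-j\delta-\theta$ | $[0.2,0.25]$ | $[0.75,0.8]$ | $s=0.4+j\delta+\theta'$ |
| last | $\frac13+j\delta-\theta$ | $[0.6,0.65]$ | $[0.9,0.95]$ | $l-s=0.7+(j+\frac12)\delta-\theta'$ |

The types are disjoint. On each of them $l-e-s\ge0.03$, so each has probability at least $c\eta^4$.

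**Lemma 5.1** *No feasible route contains two customers of the same kind. Two customers of different kinds at one site form a feasible route. A first, a middle and a last customer, with labels $\alpha,\beta,\gamma$, form a feasible route if and only if they share a site and $\alpha+\beta=\gamma$.*

**Proof.** The three kinds have service times at least $0.2$, $0.4$ and $0.18$. Their windows lie in fixed intervals of lengths $0.35$, $0.6$ and $0.35$. This proves the first claim.

A first customer can finish by time $0.311$, and a middle customer following it at the same site can finish by $0.73$. A middle customer that begins the route can finish by $0.661$. A last customer can start as late as $0.7$. This proves the second claim.

For a triple, the windows force the order first, middle, last. Since $3\eta<\delta$, the loads fit exactly when $\gamma\le\alpha+\beta$. If $d_1,d_2$ are the distances between consecutive customers, the times fit exactly when
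$$(\alpha+\beta-\gamma)\delta+\theta_1'+\theta_2'+\theta_3'+d_1+d_2\le\delta/2 .$$
Together these conditions force $\alpha+\beta=\gamma$ and $d_1,d_2\le\delta/2$, so the sites coincide. Conversely, in that case the left side is at most $7\eta<\delta/2$. ∎

We exclude unwanted triples by a device of Ruzsa and Szemerédi (1978). By the theorem of Behrend (1946), there is a set $\Lambda\subseteq\{1,\dots,L\}$ of size at least $Le^{-C\sqrt{\log L}}$ in which $z_1+z_2=2z_3$ implies $z_1=z_2=z_3$.

For a site and a number $z\in\Lambda$, a *cluster* consists of six customers at that site: first customers with labels $3z,3z+1$, middle customers with labels $3z,3z+1$, and last customers with labels $6z,6z+1$.

**Lemma 5.2** *If $S$ consists of $g$ clusters, belonging to distinct pairs of a site and a number $z$, then*
$$Z^*(S)\ge5g(\rho-2\xi),\qquad Z^{\rm LP}(S)\le\tfrac92g(\rho+4\xi).$$

**Proof.** Write the labels of a feasible triple as $3z_1+i_1$, $3z_2+i_2$ and $6z_3+i_3$, with $i_1,i_2,i_3\in\{0,1\}$. Lemma 5.1 gives
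$$3(z_1+z_2-2z_3)=i_3-i_1-i_2\in\{-2,-1,0,1\},$$
so both sides vanish. The triple therefore lies in one cluster, and $(i_1,i_2,i_3)$ is $(0,0,0)$, $(0,1,1)$ or $(1,0,1)$.

Any two of these three triples intersect. A partition of $S$ into routes thus has at most $g$ triples, and so at least $5g/2$ routes. Each has length at least $2(\rho-2\xi)$.

For the fractional cover, give the three triples of a cluster weight $1/2$ each. Three customers, one of each kind, are then only half covered. Give the three pairs among them weight $1/4$ each. The total weight is $9/4$, and each route has length at most $2(\rho+4\xi)$. ∎

### The Probability of the Construction

Each cluster contributes at least $\omega=\rho/2-28\xi>0$ to the gap. Given $1\le g\le n$, choose $L=\lceil g^{1/3}e^{C\sqrt{\log n}}\rceil$ with $C$ large. For large $n$ there is then room for $g$ clusters, and
$$\eta\ge g^{-1/3}e^{-C\sqrt{\log n}}. \tag{4}$$
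These clusters involve $m=6g$ types, each of probability at least $p=g^{-4/3}e^{-C\sqrt{\log n}}$.

For (a), choose $Y_0$ and $\xi$ so that $\omega$ is close to $d_{\max}/2$, and let $g=\lceil\epsilon n/\omega\rceil$. Then $m\le n$. Ask the first $m$ customers to represent the $m$ types, in any order, and ask all others to have $w>0.7$. The latter can share a route with nobody, so $G\ge\omega g\ge\epsilon n$. This event has probability at least
$$m!\,p^me^{-O(n)}=n^{-m/3-o(n)}=n^{-(2+o(1))\epsilon n/\omega}.$$
Letting $\omega\to d_{\max}/2$ proves (a).

For (b), note that $H\ge\omega g$ whenever all $m$ types are represented. If $g=\lceil n^{3/4}e^{-C'\sqrt{\log n}}\rceil$ with $C'$ large, then $np\ge2\log n$. All types are then represented with probability at least $1-m/n^2$, which proves the first assertion.

For the second, let $g=\lceil h/\omega\rceil$. Then $m\le n/2$ if $h\le cn$ with $c$ small. Shrink each type to a set of probability exactly $p'=\min\{p,1/n\}$. Each of these sets contains exactly one customer with probability
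$$n(n-1)\cdots(n-m+1)\,(p')^m(1-mp')^{n-m}\ge(np'/2)^m\exp(-2m).$$
Since $h\ge n^{3/4}$, we have $np'\ge(n^{3/4}/h)^{4/3}e^{-C\sqrt{\log n}}$. As $m\le Ch$, the assertion follows after enlarging $C$. ∎

## 6 Other Ways of Generating Instances

The estimates above show how much selection and dependence the conclusion of Bramel and Simchi-Levi can tolerate, and how little randomness it needs.

**Corollary 6.1** *(i) Draw a pool of $\lceil n^\alpha\rceil$ customers from the regular model, where $\alpha\ge1$ is fixed. If $\alpha<4/3$, then with probability tending to one every set of $n$ customers in the pool has gap $o(n)$. If $\alpha>4/3$, then with probability tending to one some such set has $Z^*\ge1.1\,Z^{\rm LP}$.*

*(ii) Fix $\alpha>0$. Take any $n$ customers with $\|Y\|\le d_{\max}$ and $e+s+n^{-\alpha}\le l$, and add to each service time an independent uniform variable on $[0,n^{-\alpha}]$. If $\alpha<1/3$, then $G/n\to0$ in probability. If $\alpha>1/3$, then for large $n$ the initial customers can be chosen so that $Z^*\ge1.1\,Z^{\rm LP}$ for every outcome.*

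*(iii) Let the customers have any joint law, and let $D_n$ be its relative entropy with respect to a fixed regular model. If $D_n=o(n\log n)$, then $G/n\to0$ in probability. If $D_n=o(n\log\log n)$, then $Z^*/Z^{\rm LP}\to1$ in probability. In neither statement can $o$ be replaced by $O$.*

**Proof.** For the positive statement in (i), apply Theorem 1.2 to the pool. For the one in (ii), apply it with $K=n^\alpha$. In both cases $h_0=o(n)$.

For the negative statements, use $g=\lfloor n/6\rfloor$ clusters and at most five further customers. If $\xi$ is small and $n$ is large, Lemma 5.2 gives a ratio close to $10/9$, and in particular above $1.1$. In (i), each type has probability at least $n^{-4/3-o(1)}$, so all types appear in the pool with probability tending to one. In (ii), start from $\theta'=0$. By (4) we have $\eta\ge n^{-1/3-o(1)}$, so the perturbed customers keep their types.

For (iii), let $Q$ be the joint law. Every event $\mathcal E$ satisfies the standard entropy inequality
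$$Q(\mathcal E)\le\frac{D_n+\log2}{\log(1/\Pr(\mathcal E))}.$$
Combine it with the upper bounds of Theorems 1.3(a) and 1.1. Conversely, conditioning the regular model on $\mathcal E$ gives a law with $D_n=\log(1/\Pr(\mathcal E))$, and the lower bounds of the same theorems apply. ∎
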